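# Preferential Treatment in Fair Reinforcement Learning Is Monotone Only for Additive Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

When a reinforcement learning (RL) agent serves several tiers of users, moving a user to a higher tier should not leave that user worse off. We determine which approaches to fair optimization meet this requirement, and what it costs. Our main results are the following. (1) Consider any efficient, impartial and equitable rule that is continuous, ignores users without entitlement, and is independent of irrelevant alternatives. Upgrades are never harmful if and only if the rule maximizes $\sum_i p_i^\theta u(v_i)$ for some $\theta>0$ and some concave, strictly increasing $u$, where $p_i$ and $v_i$ are the entitlement and utility of user $i$. We do not assume a welfare function, separability, or user duplication. In particular, no such rule extends the generalized Gini welfare. (2) For every vector $w$ of Gini weights on $D$ users, the best approximation factor of any algorithm with harmless upgrades is $\min\{D,\log(1/w_D)\}$, up to a factor $O(\log^2 D)$. For geometrically decreasing weights, such an algorithm can guarantee little more than one that ignores entitlements.

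## 1 Introduction

We study RL agents that operate a shared service, such as a network, a data center or a road intersection. The users of such a service often have unequal rights. Yu *et al.* [2023] model this by giving each user an *entitlement* and maximizing a social welfare function (SWF) that takes entitlements into account. They consider an additive family of SWFs and a rank-based one, the importance-weighted generalized Gini function ($\mathrm{G^3F}$), and concentrate on the latter. They also ask how much control the entitlements give over the outcome. In their experiments, larger entitlements led to better service.

The least that preferential treatment should guarantee is that an upgrade does not hurt its recipient. We call this *entitlement monotonicity*. Without it, a customer who buys a higher tier, or a patient who is granted priority, may lose as a result. We show that every $\mathrm{G^3F}$ with three or more users violates this requirement, and that the requirement determines the form of the objective.

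**Contributions** We characterize the entitlement-monotone fair rules (Theorem 1, Section 4). Adding invariance to the scale of rewards leaves only $\alpha$-fairness, adding invariance to their origin leaves only exponential welfare, and adding both leaves only weighted sums. We then drop every axiom except monotonicity and ask how well $\mathrm{G^3F}$ can be approximated. We give a monotone algorithm (Theorem 2, Section 5) and prove that it is nearly optimal for every weight vector (Theorem 3, Section 6).

## 2 Related Work

The generalized Gini SWF [Weymark, 1981] is a standard objective in fair RL [Siddique *et al.*, 2020; Mandal and Gan, 2022; Siddique *et al.*, 2026] and in fair ranking [Do and Usunier, 2022]. Its version with entitlements was studied by Ogryczak [2009] and brought to RL by Yu *et al.* [2023]. We know of no earlier analysis of its entitlement monotonicity, or of the cost of enforcing it.

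Similar requirements are classical elsewhere. In apportionment, population monotonicity characterizes divisor methods [Balinski and Young, 1982]. Chakraborty *et al.* [2021] study weight monotonicity for indivisible goods and show that weighted Nash welfare satisfies it. In voting, the corresponding failure is the no-show paradox [Moulin, 1988], which additive welfare maximization avoids [Brandl *et al.*, 2019]. The sufficiency of additivity (Lemma 1) is therefore well understood. Our contribution is its necessity.

The closest results derive additive welfare from separability. The Debreu–Gorman theorem assumes a welfare ordering that is independent of unconcerned users [Debreu, 1960; Gorman, 1968; Moulin, 2004], as does the axiomatization of Cousins [2021] in machine learning. Lensberg [1987] dispenses with the ordering, but assumes that a bargaining solution is consistent across subgroups. In contrast, we derive such properties from one inequality about upgrades, and we also derive how entitlements must enter. Combining problems on disjoint populations and then separating a convex cone follows ideas of Lensberg [1987], Young [1975] and Myerson [1995].

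Our algorithm averages solutions over dyadic thresholds, an idea from simultaneous optimization [Goel and Meyerson, 2006]. The new point is to choose the objectives independently of the entitlements.

## 3 Background

We recall the models of sequential decision-making and of fairness that we use.

**Notations** There are $D$ users. An entitlement vector is a nonzero $p\in[0,\infty)^D$, and $p>0$ means that all entries are positive. Only the shares $\bar p=p/\sum_i p_i$ matter. For a set $T$ of users, $\bar p(T)=\sum_{i\in T}\bar p_i$. The all-ones vector is $\mathbf 1$.

### 3.1 Sequential Decision-Making

A finite multiobjective Markov decision process (MOMDP) pays a reward vector $R_t\in\mathbb R^D$ at each step. The *value vector* of a policy is $(1-\gamma)\,\mathbb E\sum_{t\ge1}\gamma^{t-1}R_t$. The set $K$ of value vectors is a linear image of the set of occupation measures, hence a polytope [Puterman, 1994]. The same holds for the average reward in a weakly communicating MOMDP when history-dependent policies are allowed.

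Conversely, the value set of a one-state MOMDP is the convex hull of its reward vectors, under either criterion. Quantifying over MOMDPs thus amounts to quantifying over polytopes, and our results apply to both criteria.

### 3.2 Fairness

**Fairness with Equal Users** A vector *Pareto-dominates* another if it is at least as large in every coordinate and differs from it. A *Pigou-Dalton transfer* moves utility from a better-off user to a worse-off user without reversing their order. Given weights $w_1>\dots>w_D>0$ summing to one, the generalized Gini function (GGF) is the weighted sum that applies $w_j$ to the $j$-th smallest utility.

**Fairness with Preferential Treatment** Let $h$ be the piecewise linear function with $h(0)=0$ and $h(j/D)=w_{D-j+1}+\dots+w_D$. It is convex and strictly increasing, with $h(1/D)=w_D$ and $h(1)=1$. For $v\ge0$, the function $\mathrm{G^3F}_{p,w}$ can be written as

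$$G_p(v)=\int_0^\infty h\big(\bar p\{i:v_i>x\}\big)\,dx. \tag{1}$$

It extends to all $v$ by $G_p(v+c\mathbf 1)=G_p(v)+c$. It is monotone, concave and positively homogeneous in $v$, and continuous in $(p,v)$. With $w_{D+1}=0$, it has the standard decomposition [Ogryczak and Śliwiński, 2007]

$$G_p(v)=\sum_{j=1}^D D(w_j-w_{j+1})L_{j/D}(v),\qquad L_\alpha(v)=\max_{t\ge0}\Big[\sum_i\bar p_i\min(v_i,t)-(1-\alpha)t\Big] \tag{2}$$

for $v\ge0$. Here $L_\alpha(v)$ is the total utility of the worst-off share $\alpha$ of the users.

The additive family is $\phi_{p,u}(v)=\sum_i\bar p_iu(v_i)$, with $u$ increasing and concave. It contains $\alpha$-fairness [Mo and Walrand, 2000], for which $u'(y)=y^{-\alpha}$.

## 4 Problem Statement and Discussions

We define a general class of fair rules, show how preferential treatment can fail, and then identify the rules for which it cannot.

In this section, rewards lie in a fixed open interval $I$. A *rule* $f$ assigns to every $D\ge1$, every polytope $K\subset I^D$ and every $p$ a nonempty set $f(K,p)\subseteq K$ of *solutions*. It depends on $p$ only through $\bar p$.

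**Definition 1.** A rule is *fair* if it has the following properties.

- **(A1) Impartial efficiency.** For $p>0$, no vector of $K$ Pareto-dominates a solution, even after permuting users who have equal entitlements.
- **(A2) Equity.** For $p>0$, if a vector of $K$ results from a solution by a Pigou-Dalton transfer between equally entitled users, it is also a solution.
- **(A3) Null entitlement.** If $p_i=0$, the solutions are the vectors of $K$ whose other coordinates solve the problem with coordinate $i$ deleted.
- **(A4) Continuity.** For each $D$ and $m$, the correspondence $(R^1,\dots,R^m,p)\mapsto f(\operatorname{conv}\{R^1,\dots,R^m\},p)$ has a closed graph.
- **(A5) Independence.** If $K'\subseteq K$ meets $f(K,p)$, then $f(K',p)=f(K,p)\cap K'$.

Property (A5) is independence of irrelevant alternatives [Nash, 1950; Arrow, 1959]. It holds whenever the rule maximizes some SWF, and (A4) holds if that SWF is continuous in $(p,v)$. Maximizing $\phi_{p,u}$ with $u$ strictly increasing is a fair rule. So is maximizing $G_p$, with $h$ kept fixed as the number of users varies. The definition does not say how two different positive entitlements should be compared.

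**Definition 2.** An *upgrade* of user $i$ changes $p>0$ into $p'$ by increasing $p_i$ alone. A rule is *entitlement monotone* if, for every $K$ and every such upgrade, there are $v\in f(K,p)$ and $v'\in f(K,p')$ with $v'_i\ge v_i$.

This is the weakest form of the requirement. It fails only if the upgraded user loses however ties are broken.

**Difficulties** Take $w=(4,2,1)/7$ and a one-state MOMDP with two actions, paying $(0,50,100)$ and $(36,36,36)$. The function $G_p$ is affine on the segment between them. For $p=(4,1,6)$, the first action has welfare $400/11>36$, so user 2 receives $50$. After its entitlement is doubled, that action has welfare $250/7<36$, and user 2 receives $36$. The same happens for all Gini weights.

**Proposition 1.** *Let $D\ge3$, and let $\delta<\max_s(s-h(s))$. There is a one-state MOMDP with rewards in $[0,1]$ and an upgrade that lowers the upgraded user's utility by more than $\delta$. The $\mathrm{G^3F}$-optimal policy is unique both before and after the upgrade.*

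*Proof.* Choose $0<x<s<1$ with $x-h(s)>\delta$ and $Ds$ not an integer. One action pays $1$ to a user of entitlement $s$, pays $x$ to a user of entitlement $q$, and pays $0$ to the others, whose entitlements total $1-s$. For small $q$, both shares appearing in (1) lie in the same linear piece of $h$. The welfare of this action is then $h\big(\frac{s+qx}{1+q}\big)$, which strictly decreases in $q$.

Take small $q<q'$, and let a second action pay everyone a constant strictly between the two corresponding welfare values. The upgrade from $q$ to $q'$ switches the optimum to the second action. The user's utility falls from $x$ to less than $h(s)$. □

The maximum in Proposition 1 is always positive. For the weights $w_j\propto2^{-j}$ of Siddique *et al.* [2020], it is $1-O(\log D/D)$, as seen by taking $s=1-\lceil\log_2D\rceil/D$. An upgrade can thus take a user from almost the largest possible utility to almost nothing.

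### 4.1 Theoretical Discussion

Our main result identifies all the rules that avoid this problem.

**Theorem 1.** *A rule is fair and entitlement monotone if and only if there are $\theta>0$ and a concave, strictly increasing $u:I\to\mathbb R$ such that, for all $K$ and $p$,*

$$f(K,p)=\operatorname*{argmax}_{v\in K}\ \sum_ip_i^\theta\,u(v_i). \tag{3}$$

We begin with three lemmas. The first is the usual exchange argument.

**Lemma 1.** *Let $u$ be strictly increasing and $\theta>0$. If $v$ and $v'$ maximize the objective in (3) before and after an upgrade of user $i$, then $v'_i\ge v_i$.*

*Proof.* Adding the two optimality inequalities gives $\big((p'_i)^\theta-p_i^\theta\big)\big(u(v'_i)-u(v_i)\big)\ge0$. □

The second lemma makes any solution unique by a small perturbation.

**Lemma 2.** *Let $f$ be fair, $p>0$ and $v\in f(K,p)$. For a nonzero $\xi\ge0$ and small $t>0$, put $K_t=\operatorname{conv}(\{v\}\cup(K-t\xi))$. Then $f(K_t,p)=\{v\}$, and $v$ is the only maximizer on $K_t$ of some linear form.*

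*Proof.* Let $\hat K=K-[0,t]\xi$, which contains $K$ and $K_t$. Every point of $\hat K\setminus K$, and every point of $K_t\setminus\{v\}$, is Pareto-dominated by a point of $K$. By (A1), $f(\hat K,p)\subseteq K$, so (A5) gives $f(\hat K,p)=f(K,p)\ni v$. Using (A5) again,

$$f(K_t,p)=f(\hat K,p)\cap K_t=\{v\}.$$

Finally, $v\notin K-t\xi$ by (A1), so a linear form strictly separates $v$ from $K-t\xi$. □

**Unconcerned Users** The next lemma is the key step. If an indifferent user could influence the solution, a slight preference against that influence would make an upgrade harmful.

**Lemma 3.** *Let $f$ be fair and entitlement monotone, and let all entitlements below be positive.*

*(a) For $c\in I$, we have $f(K\times\{c\},(p,q))=f(K,p)\times\{c\}$. The same holds with the extra user in any position.*

*(b) If $v\in f(K,p)$ and $v'\in f(K',p')$, then $(v,v')\in f(K\times K',(p,p'))$.*

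*Proof.* (a) For $q\ge0$, define $F(K,q)$ by $f(K\times\{c\},(p,q))=F(K,q)\times\{c\}$. By (A3), $F(K,0)=f(K,p)$.

Let $q,q'>0$ be distinct, and let $v\in F(K,q)$. Apply Lemma 2 to $K\times\{c\}$ with $\xi=(\mathbf 1,0)$. For $K_t=\operatorname{conv}(\{v\}\cup(K-t\mathbf 1))$, it gives $F(K_t,q)=\{v\}$ and a linear form $\ell$ whose only maximizer on $K_t$ is $v$. For small $\tau>0$, consider the polytope

$$\big\{\big(y,\ c+\tau(q'-q)\ell(y)\big):y\in K_t\big\}.$$

One of $q,q'$ is an upgrade of the other. In either case, monotonicity provides solutions for $q$ and for $q'$ whose first parts $y_\tau$ and $y'_\tau$ satisfy $\ell(y'_\tau)\ge\ell(y_\tau)$.

Let $\tau\to0$ along a sequence on which both converge. By (A4), $y_\tau\to v$, and $y'_\tau$ tends to some $y'\in F(K_t,q')$. Since $\ell(y')\ge\ell(v)$, we have $y'=v$. Letting $t\to0$ and using (A4) again gives $v\in F(K,q')$. Thus $F(K,q)$ is the same for all $q>0$.

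Letting $q\to0$ now shows that $F(K,q)\subseteq f(K,p)$ for every $K$ and $q>0$. Conversely, let $v\in f(K,p)$ and define $K_t$ as above. By Lemma 2, the nonempty set $F(K_t,q)$ is contained in $f(K_t,p)=\{v\}$. Letting $t\to0$ gives $v\in F(K,q)$. The position of the extra user played no role.

(b) Take any solution $(x,x')$ for $K\times K'$. By repeated use of (a), $(v,x')$ is a solution for $K\times\{x'\}$. By (A5), it is one for $K\times K'$. The same argument applied to $\{v\}\times K'$ shows that $(v,v')$ is a solution too. □

*Proof of Theorem 1.* A rule of the form (3) satisfies (A1)–(A5), and it is monotone by Lemma 1. For the converse, let $f$ be fair and monotone.

*Step 1: The cone of comparisons.* Introduce a formal basis vector $\delta_{y,q}$ for each utility $y\in I$ and entitlement $q>0$. Put $[y,z]_q=\delta_{z,q}-\delta_{y,q}$, and let $\mathcal V$ be the real span of these elements. Call $[y,z]_q$ a *gain* if $y<z$. A *comparison* is an element

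$$\sum_i[y_i,v_i]_{p_i}\qquad\text{with } p>0,\ v\in f(K,p),\ y\in K.$$

Every gain is a comparison, by (A1) with one user. Sums of comparisons are comparisons, by Lemma 3(b). Let $\mathcal C$ be the convex cone generated by the comparisons.

We claim that $-g\notin\mathcal C$ for every gain $g=[b,b']_q$. Otherwise, $-g$ is a nonnegative combination of finitely many comparisons. This is a linear system with integer data, so it has a nonnegative rational solution. After clearing denominators, $-ng$ is itself a comparison for some integer $n\ge1$. For the corresponding $v$ and $y$,

$$\sum_i\delta_{y_i,p_i}=\sum_i\delta_{v_i,p_i}+n(\delta_{b',q}-\delta_{b,q}).$$

Up to a permutation of equally entitled users, $y$ is therefore obtained from $v$ by raising $n$ utilities from $b$ to $b'$. This contradicts (A1).

*Step 2: Every gain outweighs a small enough loss.* Fix a gain $g=[b,b']_{q'}$, a utility $y\in I$ and an entitlement $q>0$. Consider two users with entitlements $(q',q)$ and the segment from $(b,y+\tau)$ to $(b',y-2\tau)$. For $\tau=0$, the only solution is $(b',y)$.

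By (A4) and compactness, for small $\tau>0$ there is a solution $(x,x')$ at least two thirds of the way along the segment. Then $x'\le y-\tau$, and $[b,x]_{q'}+[y+\tau,x']_q$ is a comparison. Adding $[x,b']_{q'}$ and $[x',y-\tau]_q$, each of which is a gain or zero, yields

$$g-[y-\tau,y+\tau]_q\in\mathcal C. \tag{4}$$

A compact subinterval of $I$ splits into finitely many pieces, each contained in such a neighborhood. Hence, for any two gains $g,g'$, some integer $n\ge1$ satisfies $ng-g'\in\mathcal C$. The gains span $\mathcal V$ and belong to $\mathcal C$. For every $d\in\mathcal V$, there is thus a real $t$ with $tg-d\in\mathcal C$.

*Step 3: Separation.* Fix a gain $g_0$, and set $N(d)=\inf\{t:tg_0-d\in\mathcal C\}$. If $tg_0-d$ and $t'g_0+d$ are both in $\mathcal C$, then $t+t'\ge0$ by Step 1. Together with Step 2, this shows that $N$ is finite. It is also sublinear, so the Hahn–Banach theorem gives a linear map $U\le N$.

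Since $N(g_0)\le1$ and $N(-g_0)\le-1$, we have $U(g_0)=1$. Since $N(-d)\le0$ for $d\in\mathcal C$, we have $U\ge0$ on $\mathcal C$.

Fix $y_0\in I$ and define $u_q(y)=U([y_0,y]_q)$. Nonnegativity on comparisons says that, for $p>0$, every solution maximizes $\sum_iu_{p_i}(v_i)$.

Every gain $g$ has $U(g)>0$, because $ng-g_0\in\mathcal C$ for some $n$. So each $u_q$ is strictly increasing. Splitting $g_0$ into many pieces produces gains with arbitrarily small $U$. Applying (4) to these gains shows that each $u_q$ is continuous.

*Step 4: Exact representation and concavity.* Let $v$ maximize $\sum_iu_{p_i}(v_i)$ on $K$. It is then the only maximizer on $\operatorname{conv}(\{v\}\cup(K-t\mathbf 1))$, hence the only solution there. Letting $t\to0$ gives $v\in f(K,p)$. For $p>0$, the solutions are thus exactly the maximizers.

Now take two users of entitlement $q$ and the segment from $(y,z)$ to $(z,y)$. By (A2), its midpoint is a solution. Hence $2u_q(\frac{y+z}2)\ge u_q(y)+u_q(z)$, and the continuous function $u_q$ is concave.

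*Step 5: Uniqueness.* Let $(\tilde u_q)$ be another family of concave, strictly increasing functions representing $f$. Fix $z$ where $u_1$ and $\tilde u_1$ are differentiable, and take any $y$ where $u_q$ and $\tilde u_q$ are differentiable. Consider entitlements $(q,1)$ and a short segment centered at $(y,z)$ with direction $(u_1'(z),-u_q'(y))$.

By concavity, $(y,z)$ is a solution. It therefore also maximizes the second objective, which gives $\tilde u_q'(y)u_1'(z)=\tilde u_1'(z)u_q'(y)$. This holds for almost all $y$, so

$$\tilde u_q=Bu_q+\text{const},\qquad\text{with } B>0\text{ independent of } q. \tag{5}$$

*Step 6: The role of entitlements.* Since $f$ depends only on $\bar p$, the family $\tilde u_q=u_{cq}$ also represents $f$, for every $c>0$. By (5), $u_{cq}=B(c)u_q+\text{const}$. Hence $B(cc')=B(c)B(c')$, and $f$ maximizes $\sum_iB(p_i)u(v_i)$ with $u=u_1$.

Suppose that $q<q'$ and $B(q')<\lambda<B(q)$. Take $y$ where $u$ is differentiable, and consider the segment

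$$\{(y+\tau,\ y-\lambda\tau):|\tau|\le\tau_0\}. \tag{6}$$

All solutions for $(q,1)$ have $\tau>0$, while all solutions for $(q',1)$ have $\tau<0$. This contradicts monotonicity. So $B$ is multiplicative and nondecreasing, that is, $B(q)=q^\theta$ with $\theta\ge0$.

If $\theta=0$, the midpoint of (6) with $\lambda=1$ is a solution for every $(q,1)$. By (A4) it is one for $(0,1)$, contrary to (A3) and (A1). Hence $\theta>0$. Finally, (A3) extends (3) to entitlement vectors with zero entries. □

Neither (A3) nor (A4) can be omitted. Maximizing GGF while ignoring $p$ satisfies all the hypotheses except (A3). Lexicographic maxmin over the users with positive entitlement satisfies all except (A4).

**Consequences** Rewards in RL are routinely shifted or rescaled. A rule is *invariant* under such a transformation if applying it to all rewards transforms the solutions in the same way. The passage from additivity to the forms in (ii) and (iii) below is classical [Atkinson, 1970; Kolm, 1976].

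**Corollary 1.** *Let $f$ be fair and entitlement monotone, with representation (3).*

*(i) If splitting a user into two identical users who share its entitlement never changes the solutions, then $\theta=1$. In that case, $f$ maximizes $\phi_{p,u}$.*

*(ii) If $I=(0,\infty)$ and $f$ is scale invariant, then $u$ is an $\alpha$-fair utility with $\alpha\ge0$.*

*(iii) If $I=\mathbb R$ and $f$ is shift invariant, then $u$ is linear or can be taken to be $-e^{-\beta y}$ with $\beta>0$. If $f$ is also scale invariant, it maximizes a weighted sum.*

*(iv) For $D\ge3$ and any Gini weights, $f$ cannot always return GGF-optimal vectors when entitlements are equal.*

*Proof.* (i) Splitting an entitlement of $2$ in half replaces the coefficient $2^\theta$ by $2$. If these differ, segment (6) with $\lambda$ between them has different solutions.

(ii, iii) By (5), the right derivative of $u$ satisfies $u'(cy)=A(c)u'(y)$ under scale invariance, and $u'(y+c)=A(c)u'(y)$ under shift invariance, for some function $A$. The positive nonincreasing solutions are the multiples of $y^{-\alpha}$ and of $e^{-\beta y}$ respectively, with $\alpha,\beta\ge0$. The latter satisfies the first equation only if $\beta=0$.

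(iv) Give users 1 and 2 the utilities $(y+\tau,z-\lambda\tau)$ for small $|\tau|$, where $y<z$ and $w_1/w_2<\lambda<w_1/w_3$. Give the others constant utilities, with users $4,\dots,D$ above both. GGF selects opposite endpoints according to whether user 3 is above users 1 and 2 or between them. Under (3), the selected values of $\tau$ are the same in both cases. □

Part (iv) shows that the failure of $\mathrm{G^3F}$ does not come from its particular way of weighting users. Within Definition 1, no other weighting repairs it.

The additive rules also give complete control over the outcome. Every Pareto-optimal point $v$ of a polytope maximizes a weighted sum with some positive weights $\lambda_i$. It is then a solution for $p_i^\theta=\lambda_i/u'(v_i)$, and the only one if $u$ is strictly concave.

## 5 Proposed Algorithms

A designer may still want to measure welfare by $\mathrm{G^3F}$ and accept an approximate optimum in exchange for harmless upgrades. We now drop (A1)–(A5). Rewards are nonnegative, and $D\ge2$ and $w$ are fixed.

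A *selection* for an MOMDP is a map $p\mapsto x(p)\in K$, defined for $p>0$ and depending only on $\bar p$. It is *monotone* if no upgrade of user $i$ lowers $x_i$. It has *factor* $P$ if

$$P\cdot G_p(x(p))\ge\max_{v\in K}G_p(v)\qquad\text{for all } p>0.$$

The *price of monotonicity* $\Pi(w)$ is the infimum of the numbers $P$ such that every finite MOMDP has a monotone selection with factor $P$. Randomized learning algorithms are covered by taking their expected value vector, since $G_p$ is concave.

**Equal Shares** The first algorithm ignores $p$. It computes a best value vector for each user and returns the average of these $D$ vectors.

**Averaged Additive Objectives** Let $n=\lceil2\log_2(16D/w_D)\rceil$. Define $u^{(n)}(y)=y$ and, for $0\le k<n$,

$$u^{(k)}(y)=\sum_{m\in\mathbb Z}\frac{\min(y,\,2^{k+nm})}{\sqrt{2^{k+nm}}}.$$

These functions are continuous, concave and strictly increasing on $[0,\infty)$. They depend on neither $p$ nor the MOMDP. The second algorithm computes a maximizer $x^k$ of each $\phi_{p,u^{(k)}}$ and returns $x=\frac1{n+1}\sum_kx^k$. In the discounted case, this takes $n+1$ concave programs over occupation measures, and averaging their solutions gives a stationary policy.

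**Theorem 2.** *Both algorithms are monotone, with factors $D$ and $4(n+1)$ respectively. Hence*

$$\Pi(w)\le\min\{D,\ O(\log(1/w_D))\}.$$

*Proof.* The first selection is constant, and it is coordinatewise at least $v/D$ for every $v\in K$. The second is monotone by Lemma 1, however ties are broken.

Fix $p$. Let $v$ maximize $G_p$, and let $M=\max_{y\in K}\sum_i\bar p_iy_i$. The last term of (2) shows that $G_p(v)\ge Dw_DM$. We claim that for each $\alpha\in\{1/D,\dots,1\}$, some $k$ satisfies

$$L_\alpha(x^k)\ge\tfrac12L_\alpha(v)-\tfrac14w_DM. \tag{7}$$

For $\alpha=1$, take $k=n$. For $\alpha<1$, let $t^*$ attain the maximum defining $L_\alpha(v)$. If $t^*=0$, the claim is trivial. Otherwise, $L_\alpha(v)\ge0$ gives $t^*\le M/(1-\alpha)\le DM$.

Let $t$ be the power of two in $(t^*/2,t^*]$, and write $t=2^{k+nm}$ with $0\le k<n$. The bracket in (2) is concave in $t$ and vanishes at $0$. Its value at $t$, for the vector $v$, is therefore at least $L_\alpha(v)/2$.

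Summing the other terms of $u^{(k)}$ as two geometric series gives

$$0\le\sqrt t\,u^{(k)}(y)-\min(y,t)\le2\cdot2^{-n/2}(y+t).$$

The optimality of $x^k$ then implies

$$\sum_i\bar p_i\min(x^k_i,t)\ge\sum_i\bar p_i\min(v_i,t)-2\cdot2^{-n/2}(M+t).$$

The subtracted term is at most $4DM\,2^{-n/2}\le w_DM/4$, which proves (7).

Finally, $(n+1)x\ge x^k$ for every $k$, and the coefficients in (2) sum to $Dw_1\le D$. Therefore

$$(n+1)G_p(x)\ge\tfrac12G_p(v)-\tfrac14Dw_DM\ge\tfrac14G_p(v).\qquad\square$$

These averages need not be Pareto-optimal. The lower bound below holds whether or not efficiency is required.

## 6 Optimality Results

We answer three questions about the guarantee of Theorem 2.

**Can a monotone algorithm do substantially better for some weights?** It cannot, even with full knowledge of the MOMDP and unlimited computation.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all $D\ge2$ and all $w$,*

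$$\Pi(w)\ge c_0\min\Big\{D,\ \frac{\ln(1/w_D)}{\ln^2D}\Big\}.$$

The proof builds a sequence of upgrades, in stages. At each stage, a new action is the only one that yields substantial welfare. The upgraded users prefer the earlier actions, so the total probability assigned to those actions cannot be reduced. Write $o(r)=r/(1-r)$.

**Lemma 4.** *Suppose that $s\in(0,1)$ and $\kappa>0$ satisfy*

$$h(r)\le h(s)\big(o(r)/o(s)\big)^\kappa\qquad\text{for all } r\in[s/2,1). \tag{8}$$

*Let $n$ be an integer with $2\le n\le D/3$ and $Q:=e^{\kappa/(128n)}\ge n$. Then there is a one-state MOMDP with $n$ actions in which no monotone selection has a factor below $n/5$.*

*Proof.* Put $\sigma=s(1-s)$, $d=\sigma/(32n)$ and $z=16d/s=(1-s)/(2n)$. The derivative of $\ln o(r)$ is $1/(r(1-r))$. It is at least $1/(2\sigma)$ on $[s-\sigma/2,s]$ and at most $2/\sigma$ on $[s,s+\sigma/2]$. For $0\le x\le16nd=\sigma/2$, assumption (8) thus gives

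$$h(s-x)\le h(s)\,Q^{-2x/d},\qquad h(s+x)\le h(s)\,Q^{8x/d}. \tag{9}$$

*The instance.* Let $t_l=Q^{-12l}$ for $1\le l\le n$, let $t_{n+1}=0$, and let $\tau=t_nh(s)/Q$. The actions are $r=1,\dots,n$. The table defines their rewards and the entitlement vectors $p^1,\dots,p^n$.

| User | Reward under action $r$ | Entitlement in $p^j$ |
|---|---|---|
| $b_l$, $1\le l\le n$ | $t_r$ if $r\ge l$, else $0$ | $s$ if $l=1$, else $d$ |
| $c_l$, $2\le l\le n$ | $2t_l$ if $r<l$, else $t_l$ | $15d$ if $l\le j$, else $0$ |
| $c'_l$, $2\le l\le n$ | $\tau$ if $r<l$, else $0$ | $z-15d$ if $l\le j$, else $0$ |
| all others | $0$ | equal parts of $1-s-(n-1)d$ |

The total entitlement in $p^j$ is $Z_j=1+(j-1)z\in[1,2]$. Let $H_l=\{b_1,\dots,b_l,c_2,\dots,c_l\}$. Fix $j$, and let $m_l$ be the share of $H_l$ under $p^j$. Then

$$m_l=s-\frac{16d(j-l)}{Z_j}\quad(l\le j),\qquad m_l=s+\frac{d(l-j)}{Z_j}\quad(l\ge j).$$

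The share $m'$ of $H_j\setminus\{b_j\}$ is $s-d/Z_j$ if $j\ge2$, and $0$ if $j=1$.

By (9), $h(m_l)/h(s)$ is at most $Q^{-16(j-l)}$ for $l<j$ and at most $Q^{8(l-j)}$ for $l>j$. Also $h(m')\le h(s)/Q$. With $W_j=t_jh(s)$, we obtain

$$t_lh(m_l)\le Q^{-4|l-j|}W_j,\qquad t_jh(m')\le W_j/Q. \tag{10}$$

*Welfare at stage $j$.* Action $j$ pays at least $t_j$ to every member of $H_j$. The optimal welfare under $p^j$ is therefore at least $W_j$.

Now let $v$ be the value vector of a policy that plays each action $r$ with probability $y_r$. Setting the utilities of the users $c'_l$ to zero lowers its welfare by at most $\tau$. User $c_l$ has utility at most $2t_l$, and user $b_l$ has utility at most $\min(t_l,\ y_lt_l+t_{l+1})$. After this change, no utility exceeds $2t_1$, and the users with positive entitlement and utility above $x$ are contained in the following sets:

- $H_l$, if $2t_{l+1}\le x<2t_l$ and $l<j$;
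- $H_j\setminus\{b_j\}$, if $y_jt_j+t_{j+1}\le x<2t_j$;
- $H_j$, if $t_{j+1}\le x<y_jt_j+t_{j+1}$;
- $H_l$, if $t_{l+1}\le x<t_l$ and $l>j$.

By (1), (10) and $Q\ge2$,

$$G_{p^j}(v)\le\tau+2\sum_{l<j}t_lh(m_l)+2t_jh(m')+y_jW_j+\sum_{l>j}t_lh(m_l)\le\Big(y_j+\frac4Q\Big)W_j. \tag{11}$$

*Monotonicity.* Replace all zero entitlements by some $\eta\in(0,d)$. Then $p^j$ is obtained from $p^{j-1}$ by upgrading $c_j$ and then $c'_j$. The utilities of these two users are strictly increasing affine functions of the same quantity, $\sum_{r<j}y_r$.

Let $y^j$ be action probabilities that realize a monotone selection at $p^j$. It follows that $\sum_{r<j}y^j_r\ge\sum_{r<j}y^{j-1}_r$, that is,

$$\sum_{r\le j}y^j_r\ \ge\ y^j_j+\sum_{r\le j-1}y^{j-1}_r. \tag{12}$$

By induction, $\sum_jy^j_j\le1$. Some stage therefore has $y^j_j\le1/n$.

As $\eta\to0$, the welfare functions converge uniformly on $K$ to those in (11). Hence the selection cannot guarantee more than a fraction $1/n+4/Q\le5/n$ of the optimum. □

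*Proof of Theorem 3.* Set

$$\kappa=\frac{\ln(1/(4w_D))}{2\ln(2D)},\qquad n=\Big\lfloor\min\Big\{\frac D3,\ \frac{\kappa}{128\ln D}\Big\}\Big\rfloor.$$

If $n<2$, the minimum in the theorem is bounded by an absolute constant, and $\Pi(w)\ge1$ suffices. Otherwise $\kappa>0$ and $Q\ge D\ge n$.

Let $s$ maximize $h(r)\big((1-r)/r\big)^\kappa$ on $[1/(2D),1]$. This function vanishes at $1$. On $[1/(2D),1/D]$, it is at most $w_D(2D)^\kappa=\frac14(2D)^{-\kappa}$. At $r=1-1/(2D)$, where $h(r)\ge1/2$, it is at least $\frac12(2D)^{-\kappa}$.

Thus $1/D<s<1$, and the maximality of $s$ gives (8). Lemma 4 yields $\Pi(w)\ge n/5$, which has the stated order. □

**How large is the price for geometric weights?** For $w_j\propto2^{-j}$, we have $h(j/D)=(2^j-1)/(2^D-1)$, so $h(3/4)/h(1/2)\ge2^{D/4-3}$ for large $D$. Take $\kappa=D/20$ and maximize the same function on $[1/4,1]$. It is at most $3^\kappa h(1/2)$ on $[1/4,1/2]$, and it equals $3^{-\kappa}h(3/4)$ at $3/4$. For large $D$, the maximizer therefore exceeds $1/2$, and (8) holds. Lemma 4 gives

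$$\Omega(D/\log D)\le\Pi(w)\le D.$$

For these weights, no monotone algorithm improves on the guarantee of equal shares by more than a logarithmic factor.

**Does it help to tolerate small losses?** Suppose that an upgrade may cost its recipient up to a fraction $\delta$ of the range of its utility over $K$. The right side of (12) then decreases by at most $2\delta$. The guaranteed fraction of the optimum is consequently at most $5/n+2\delta$. With geometric weights and many users, any algorithm that always attains half the optimal welfare has an upgrade that costs its recipient almost a quarter of that range.

## 7 Conclusion

We studied when preferential treatment is safe for the users who receive it. Among fair rules, this holds exactly for the additive objectives $\sum_ip_i^\theta u(v_i)$. With user duplication, these are the additive family of Yu *et al.* [2023], allowing weakly concave $u$. When rewards may be negative or have no natural origin, the exponential members of that family are a shift-invariant replacement for $\mathrm{G^3F}$. If welfare must be measured by $\mathrm{G^3F}$, harmless upgrades cost a factor of $\min\{D,\log(1/w_D)\}$, up to $O(\log^2D)$.

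These are worst-case results, and they do not say how often upgrades are harmful in a given application. The logarithmic gap also remains open. For linearly decreasing weights, our bounds only place the price between a constant and $O(\log D)$. Another open question is whether the factor in Theorem 2 can be attained by a monotone selection that is always Pareto-optimal.
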